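# A Simple Near-Quadratic Approximation Scheme for 0-1 Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan (2018) gave deterministic $(1+\varepsilon)$-approximation algorithms for 0-1 knapsack with running times near $n+(1/\varepsilon)^{5/2}$ and $n+(1/\varepsilon)^{12/5}$. Later work lowered the exponent to 2 using additive combinatorics. We give a short, elementary proof of the deterministic bound $O(n\log\frac1\varepsilon+(\frac1\varepsilon)^2\log^4\frac1\varepsilon)$, with arithmetic operations at unit cost. This implies both of Chan's bounds. The algorithm is a single dynamic program, and its running time is a product of two harmonic sums.

## 1 Introduction

An instance of *0-1 knapsack* consists of a capacity $W$ and $n$ items with weights $0\le w_i\le W$ and profits $p_i>0$. Let OPT be the largest total profit of a set of items of total weight at most $W$. Given $\varepsilon\in(0,\frac12]$, an approximation scheme must find such a set with profit at least $\mathrm{OPT}/(1+\varepsilon)$. Table 1 shows how the running time has come down. The notation $\widetilde O$ hides factors polylogarithmic in $n$ and $1/\varepsilon$.

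| running time | reference | year |
|---|---|---|
| $\widetilde O(n+\varepsilon^{-4})$ | Ibarra and Kim [9] | 1975 |
| $O(n\log\frac1\varepsilon+\varepsilon^{-4})$ | Lawler [13] | 1979 |
| $\widetilde O(n+\varepsilon^{-3})$ | Kellerer and Pferschy [12] | 2004 |
| $\widetilde O(n+\varepsilon^{-5/2})$ (randomized) | Rhee [15] | 2015 |
| $O(n\log\frac1\varepsilon+\varepsilon^{-5/2}/2^{\Omega(\sqrt{\log(1/\varepsilon)})})$ | Chan [3, Corollary 4] | 2018 |
| $O(n\log\frac1\varepsilon+\varepsilon^{-12/5}/2^{\Omega(\sqrt{\log(1/\varepsilon)})})$ | Chan [3, Corollaries 10–11] | 2018 |
| $\widetilde O(n+\varepsilon^{-9/4})$ | Jin [10] | 2019 |
| $\widetilde O(n+\varepsilon^{-11/5})$ (randomized) | Deng, Jin, and Mao [6] | 2023 |
| $\widetilde O(n+\varepsilon^{-2})$ | Chen et al. [4]; Mao [14] | 2024 |
| $O(n\log\frac1\varepsilon+\varepsilon^{-2}\log^4\frac1\varepsilon)$ | Section 4 | |

**Table 1.** Approximation schemes down to exponent 2.

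Chan's algorithm with exponent $5/2$ balances two methods for merging profit functions. It is elementary apart from its superpolylogarithmic saving, which uses a derandomization of Williams' algorithm for $(\min,+)$ matrix products [17]. His exponent $12/5$ also needs a number-theoretic lemma, a bootstrapping step, and another derandomization. Jin extends the number-theoretic construction to several levels, and the algorithms of [4, 6, 14] rest on structure theorems for dense subset sums.

In this paper we reach exponent 2 without these tools. Let $N=\Theta(1/\varepsilon)$ and scale the profits so that OPT is about $N^2$. We can then afford an additive error of $O(N)$. The argument has three steps.

1. Put the items with profits in $[jN,(j+1)N)$ in class $j$. We may take items fractionally, provided the *number* taken from each class $j\ge1$ is an integer. Rounding such a solution loses less than $N$ in total.
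2. Once we decide to take $t$ items from class $j$, the minimum weight is a convex function of the profit. A convex function can be merged into a dynamic programming table in near-linear time.
3. These $t$ items have profit at least $jtN$, which pays for an error of $jt$. So the merge need only visit every $(jt)$-th entry of a table of size $N^2$. Up to logarithmic factors, the total work is $\sum_{j,t\le N}N^2/(jt)=O(N^2\log^2N)$.

Our contribution is the third step and its combination with the first two, whose ingredients are known. The profit classes and the use of convex convolution go back to Kellerer and Pferschy [11, 12]. The rounding is the standard vertex argument for a budget together with a cardinality or matroid constraint [2, 8]; see [7] for a use with profit classes. Two earlier schemes are closest to ours. Rhee's, as described in [3], solves two-constraint linear programs by Lagrangian relaxation and randomized binary search, and our Lemma 3 is a deterministic search of this kind. Mao [14] uses convex hulls to keep errors from accumulating, which is also the purpose of our relaxation.

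Our aim is simplicity rather than a new record. For integer inputs, Chen et al. [5] recently reduced knapsack approximation to $(\min,+)$-convolution with no loss in the exponent, using a Fourier-analytic inverse theorem. Truly subquadratic convolution has also been announced [1]. In a different direction, Vaughn [16] has simplified the exact pseudopolynomial algorithms for knapsack.

## 2 Preliminaries

Arithmetic operations and comparisons have unit cost; Section 5 discusses word size. For a vector $x\in[0,1]^n$, define its *profit*, *weight*, and *count* by
$$p(x)=\sum_i p_ix_i,\qquad w(x)=\sum_i w_ix_i,\qquad |x|=\sum_i x_i.$$
We identify sets with 0-1 vectors. A vector is *on* a set $C$ if it is zero outside $C$.

The *greedy order* of $C$ lists its items by nondecreasing $w_i/p_i$. For $0\le y\le p(C)$, the *greedy vector* of profit $y$ takes a prefix of this order and a fraction of the next item. It is a lightest vector on $C$ with profit $y$.

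Fix an integer $N\ge3$ and assume that every $p_i\le N^2$. (Corollary 5 does the scaling.) Divide the items into classes
$$C_j=\{i:\ jN\le p_i<(j+1)N\},\qquad j=0,\dots,N.$$
For $j\ge1$, round each profit in $C_j$ down to a multiple of $j$. The item stays in its class and loses less than $j\le p_i/N$. Hence a set of profit at most $N^2$ loses at most $N$. From now on $p$ denotes the rounded profits. For $j\ge 1$, the profits in $C_j$ are integers and take at most $\lceil N/j\rceil$ distinct values.

A sequence is *convex* if its consecutive differences are nondecreasing. We include a proof of the following well-known fact.

**Fact 1.** *Given a real sequence $(a_i)$ and a convex real sequence $(b_i)$, of total length $\ell$, we can compute all values $c_k=\min_i(a_i+b_{k-i})$, with minimizers, in $O(\ell\log\ell)$ time.*

**Proof.** We claim that the smallest minimizer $i(k)$ is nondecreasing in $k$. Suppose that $k<k'$ but $i=i(k)>i'=i(k')$. The indices $k-i'$ and $k'-i$ lie between $k-i$ and $k'-i'$, and the two pairs have the same sum. By convexity,
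$$(a_{i'}+b_{k-i'})+(a_i+b_{k'-i})\le c_k+c_{k'}.$$
The second term on the left is at least $c_{k'}$. So $i'$ is also a minimizer for $k$, a contradiction.

Now find $i(k)$ for the middle $k$ by a scan, and recurse on both sides with the range of $i$ split at $i(k)$. Each of the $O(\log\ell)$ levels takes $O(\ell)$ time. ∎

## 3 A Relaxation with Convex Pieces

Call $x\in[0,1]^n$ *admissible* if $\sum_{i\in C_j}x_i$ is an integer for every $j\ge1$. Admissible vectors are almost as good as sets.

**Lemma 1.** *Given an admissible vector $x$, we can find in $O(n+N)$ time a set of weight at most $w(x)$ and profit at least $p(x)-N$.*

**Proof.** Call item $a$ *fractional* if $0<x_a<1$, and let $e_a$ be its unit vector. A *move* is either $e_a$ for a fractional item in $C_0$, or $e_a-e_b$ for two fractional items in the same class $C_j$ with $j\ge1$.

Suppose that there are two linearly independent moves. Some nonzero combination $d$ of them has $w(d)=0$, and we choose its sign so that $p(d)\ge0$. Move $x$ in direction $d$ until another coordinate reaches 0 or 1. This preserves admissibility and weight, and does not decrease profit. Repeat as long as possible. There are at most $n$ steps, and each takes $O(1)$ time if we keep the fractional items in a list ordered by class.

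A class $C_j$ with $j\ge1$ never contains exactly one fractional item. So if any fractional items remain, there are only two possibilities. There may be a single one, in $C_0$, and we drop it. Or there are exactly two, in the same class, with $x_a+x_b=1$, and we take the lighter one. In both cases the weight does not increase and the profit falls by less than $N$. ∎

For $j\ge1$ and $1\le t\le|C_j|$, a *$(j,t)$-vector* is a vector on $C_j$ with count $t$. Define the nondecreasing function
$$g_{j,t}(y)=\min\{w(x):\ x\text{ is a }(j,t)\text{-vector and }p(x)\ge y\},$$
where $\min\emptyset=\infty$. Let $G_{j,t}$ be the profit of the first $t$ items in the greedy order of $C_j$. We will need $g_{j,t}$ only near $G_{j,t}$.

**Lemma 2.** *For every $j\ge1$ and nonempty $X\subseteq C_j$, there is an integer $1\le t\le|C_j|$ such that*
$$g_{j,t}(p(X))\le w(X),\qquad jt\le p(X)/N,\qquad |p(X)-G_{j,t}|\le2jN.$$

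**Proof.** Let $z$ be the greedy vector on $C_j$ with profit $p(X)$. Every vector on the segment from $X$ to $z$ has profit $p(X)$ and weight at most $w(X)$. Since $|X|$ is an integer, one of these vectors has count $t\in\{\lfloor|z|\rfloor,\lceil|z|\rceil\}$. Its profit is positive, so $t\ge1$, and the first inequality follows.

The second holds because every item of $C_j$ has profit at least $jN$. For the third, $z$ differs from the greedy prefix of length $t$ in at most one item, whose profit is below $(j+1)N\le2jN$. ∎

We evaluate $g_{j,t}$, up to one unit of profit, by binary search on a Lagrange multiplier.

**Lemma 3.** *After $O(n\log n)$ preprocessing time, the following takes $O(\frac Nj\log^2(nN))$ time. Given $j\ge1$, $1\le t\le\min\{N/j,|C_j|\}$, and $0\le y\le N^2$, either report correctly that $g_{j,t}(y)=\infty$, or find a $(j,t)$-vector $x$ with $p(x)\ge y$ and $w(x)\le g_{j,t}(y+1)$.*

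**Proof.** For $\lambda>0$, let $S_\lambda$ consist of the $t$ items of $C_j$ with the smallest values of $w_i-\lambda p_i$, with ties broken by index. Every $(j,t)$-vector $z$ satisfies
$$w(z)-w(S_\lambda)\ \ge\ \lambda\,\bigl(p(z)-p(S_\lambda)\bigr).\tag{1}$$
Store $C_j$ as $O(N/j)$ lists, one per profit value, each sorted by weight. Merging them with a heap and stopping after $t$ items gives $S_\lambda$ in $O(\frac Nj\log N)$ time. We will do this for $O(\log(nN))$ values of $\lambda$.

*Finding the scale of $\lambda$.* The set $S_\lambda$ can change only at a *critical value* $(w_a-w_b)/(p_a-p_b)>0$, where $a,b\in C_j$ and $1\le p_a-p_b<N$. Call a positive difference between consecutive weights in $C_j$ a *gap*. The numerator $w_a-w_b$ is a sum of fewer than $n$ gaps. If $d$ is the largest of them, the critical value lies in the open interval $(d/N,\,nd)$. During preprocessing, form a sorted set $\Lambda$ consisting of 1 and the numbers $d/N$ and $nd$ for all gaps $d$.

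All critical values lie strictly between $\min\Lambda$ and $\max\Lambda$. Letting $\lambda\to0$ in (1) shows that $S_{\min\Lambda}$ is a lightest $(j,t)$-vector. If its profit is at least $y$, return it. Letting $\lambda\to\infty$ shows that $S_{\max\Lambda}$ is a most profitable $(j,t)$-vector. If its profit is below $y$, report $\infty$. Otherwise, binary search finds consecutive elements $\alpha<\beta$ of $\Lambda$ with
$$p(S_\alpha)<y\le p(S_\beta).\tag{2}$$
Then $[\alpha,\beta]$ contains a critical value, so it meets some interval $(d/N,nd)$. As $\alpha$ and $\beta$ are consecutive, $d/N\le\alpha<\beta\le nd$. Thus $\beta\le nN\alpha$.

*Bisection.* Halve $[\alpha,\beta]$, preserving (2), until $\beta\le(1+N^{-2})\alpha$. This takes $O(\log(nN))$ steps. Return the vector $x$ of profit $y$ on the segment from $S_\alpha$ to $S_\beta$.

To bound its weight, put $\Delta=y-p(S_\alpha)\le N^2$. By (1) with $\lambda=\beta$ and $z=S_\alpha$, the weight grows along this segment by at most $\beta$ per unit of profit. Therefore
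$$w(x)\ \le\ w(S_\alpha)+\beta\Delta\ \le\ w(S_\alpha)+\alpha(\Delta+1)\ \le\ g_{j,t}(y+1),$$
where the last inequality is (1) with $\lambda=\alpha$. ∎

## 4 A Simple Algorithm with Exponent 2

We now add the classes one at a time, using a grid of spacing $jt$ when we take $t$ items from $C_j$.

**Theorem 4.** *Given $n$ items with profits at most $N^2$, rounded as in Section 2, we can deterministically compute a function $F:\{0,\dots,N^2\}\to\mathbb R\cup\{\infty\}$ in $O(n\log(nN)+N^2\log^4(nN))$ time such that:*

1. *whenever $F(u)<\infty$, we can find in $O(n+N)$ time a set of weight at most $F(u)$ and profit at least $u-N$;*
2. *for every set $X$ with $p(X)\le N^2$, some $u\ge p(X)-2N-1$ has $F(u)\le w(X)$.*

**Proof.** We maintain a set $L$ of pairs $(u,v)$ with $u\in\{0,\dots,N^2\}$. Each pair has a *witness*: an admissible vector on the classes processed so far, with profit at least $u$ and weight $v$. Let
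$$F(u)=\min\{v:\ (u',v)\in L,\ u'\ge u\}.$$
This function is nondecreasing. A binary tree over $\{0,\dots,N^2\}$ storing subtree minima lets us insert a pair or evaluate $F$ in $O(\log N)$ time.

*Algorithm.* Start with one pair for each integer $0\le u\le\min\{N^2,p(C_0)\}$, witnessed by the greedy vector on $C_0$ of profit $u$. Then run phases $j=1,\dots,N$. In phase $j$, do the following for each integer $1\le t\le\min\{N/j,|C_j|\}$, with $s=jt$.

- **Step 1.** Apply Lemma 3 to every multiple $y$ of $s$ with $0\le y\le N^2$ and $|y-G_{j,t}|\le3jN$. The values $y$ for which it returns a vector $x_y$ form a set $Y$ of consecutive multiples of $s$. If $Y$ is empty, skip this $t$. Otherwise, let $b$ be the function whose graph is the lower convex hull of the points $(y,w(x_y))$, $y\in Y$.
- **Step 2.** Apply Fact 1 to the finite terms of $F(0),F(s),F(2s),\dots$ and the convex sequence $(b(y))_{y\in Y}$. For multiples $u$ of $s$, this gives the pairs
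$$\Bigl(u,\ \min_y\bigl(F(u-y)+b(y)\bigr)\Bigr).$$

At the end of the phase, insert all the new pairs with $u\le N^2$ into $L$.

*Proof of (1).* Each $b(y)$ is the weight of a convex combination of at most two vectors from Step 1. This combination is a $(j,t)$-vector of profit at least $y$. Since insertions wait until the phase ends, the witness for $F(u-y)$ uses only earlier classes. The sum of the two vectors is therefore a witness for the new pair. We store it by pointers to its two parts. Following the pointers recovers any witness in $O(n+N)$ time, and Lemma 1 turns it into the required set.

*Proof of (2).* Let $X_j=X\cap C_j$ and $X_{\le j}=X_0\cup\dots\cup X_j$. We construct integers $0\le u_j\le p(X_{\le j})$ such that $F(u_j)\le w(X_{\le j})$ after phase $j$. Start with $u_0=\lfloor p(X_0)\rfloor$. If $j\ge1$ and $X_j$ is empty, let $u_j=u_{j-1}$.

Otherwise, take $t$ from Lemma 2 applied to $X_j$. Then $s=jt\le p(X_j)/N\le N$, so phase $j$ considers this $t$. Let $y$ be the largest multiple of $s$ strictly below the integer $p(X_j)$. We have
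$$|y-G_{j,t}|\le2jN+s\le3jN\qquad\text{and}\qquad g_{j,t}(y+1)\le g_{j,t}(p(X_j))\le w(X_j).$$
Hence $y\in Y$ and $b(y)\le w(x_y)\le w(X_j)$.

Put $u_j=s\lfloor u_{j-1}/s\rfloor+y$, which is at most $p(X_{\le j})\le N^2$. Since $F$ is nondecreasing, Step 2 produces a pair $(u_j,v)$ with $v\le F(u_{j-1})+b(y)\le w(X_{\le j})$, as required. Moreover,
$$u_j-u_{j-1}\ \ge\ p(X_j)-2s\ \ge\ \bigl(1-\tfrac2N\bigr)p(X_j).$$
Summing over $j$ gives $u_N\ge(1-\frac2N)p(X)-1\ge p(X)-2N-1$.

*Running time.* Sorting and initialization take $O(n\log(nN)+N^2\log N)$ time. For each $(j,t)$, Step 1 makes $O(N/t)$ calls to Lemma 3, each costing $O(\frac Nj\log^2(nN))$. The hull takes linear time because its points are sorted. Step 2 and its insertions involve $O(N^2/(jt))$ entries, at $O(\log N)$ time each. The phases therefore cost
$$\sum_{j=1}^N\sum_{t=1}^{N}O\!\left(\frac{N^2}{jt}\log^2(nN)\right)=O\bigl(N^2\log^4(nN)\bigr).\qquad∎$$

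**Corollary 5.** *For every $\varepsilon\in(0,\frac12]$, a $(1+\varepsilon)$-approximate solution to 0-1 knapsack can be found deterministically in $O(n\log\frac1\varepsilon+(\frac1\varepsilon)^2\log^4\frac1\varepsilon)$ time.*

**Proof.** Let $N=\lceil20/\varepsilon\rceil$. In the greedy order of the original items, take the longest prefix that fits, and also the next item if there is one. Each is feasible by itself, and together they have profit at least OPT. Scale the profits so that the better of the two has profit $N^2/2$. Then $N^2/2\le\mathrm{OPT}\le N^2$, and every $p_i\le N^2$.

Round as in Section 2, which lowers the optimum by at most $N$, and apply Theorem 4. For the largest $u$ with $F(u)\le W$, return the set given by part (1). It is feasible, and by part (2) its profit is at least
$$\mathrm{OPT}-N-(2N+1)-N\ \ge\ \mathrm{OPT}-5N\ \ge\ \bigl(1-\tfrac{10}N\bigr)\mathrm{OPT}\ \ge\ \frac{\mathrm{OPT}}{1+\varepsilon}.$$

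If $n\le\varepsilon^{-4}$, then $\log(nN)=O(\log\frac1\varepsilon)$ and the time bound follows. For larger $n$ we use, as Chan does, Lawler's deterministic scheme [13]. Its running time $O(n\log\frac1\varepsilon+\varepsilon^{-4})$ is then $O(n\log\frac1\varepsilon)$. ∎

## 5 Closing Remarks

**All capacities.** Theorem 4 does not involve $W$, so it also approximates the optimum as a function of the capacity. For each power of two $U$ between $\min_ip_i$ and $2\sum_ip_i$, discard the items of profit above $U$, scale $U$ to $N^2$, and apply the theorem. In the original units, this gives a lower bound at every capacity, with error at most $5U/N$ wherever the optimum is at most $U$. Take the maximum of these bounds and zero, and round positive values down to powers of $1+\varepsilon$. If $\max_ip_i/\min_ip_i$ is polynomial in $n/\varepsilon$, we obtain a $(1+O(\varepsilon))$-approximation with $\widetilde O(1/\varepsilon)$ steps in $\widetilde O(n+\varepsilon^{-2})$ time.

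This also gives the functional form of Chan's $12/5$ result [3, Theorem 9], whose input functions describe $\widetilde O(\varepsilon^{-2})$ items with profits in $[1,2]$. We do not reprove his bounds that improve when there are few items or few distinct profits [3, Theorem 3 and Appendix B].

**Word size.** Suppose that the inputs are integers and that they, $n$, and $N$ each fit in a machine word. Two truncations keep all numbers in Corollary 5 within $O(1)$ words.

First, round down to multiples of $N^{-4}$ the initial weights in $L$, and the first term and consecutive differences of each sequence $b$. This preserves convexity and part (2) of Theorem 4. It understates the weight of a witness by less than $(N+1)(N^2+1)/N^4<\frac12$.

Second, in Lemma 1, keep $x$ on the grid of spacing $1/M$, where $M=10n(W+N^2)$. To do so, round down its prefix sums within each class, initially and after each step. This preserves admissibility and leaves coordinates already on the grid unchanged. There are at most $5n$ coordinate changes, each smaller than $1/M$, so weight and profit change by less than $\frac12$.

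The allowance of $5N$ in Corollary 5 absorbs the change in profit. The output has integer weight below $W+1$, so it is still feasible.
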